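\documentclass{amsart}

\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=red,linkcolor=blue,linktocpage]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{open}{Open problem}

\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dive}{\operatorname{div}}

\title[Principal frequencies and number of faces]{On principal frequencies, inradius\\ and number of faces in convex polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the sharp reverse form of the Hersch-Protter inequality for convex polyhedra with at most $n$ faces, the dimension being unrestricted. For a given inradius, the first Dirichlet eigenvalue of the Laplacian is largest for the regular simplex with $n$ faces and for the cylinders over it, and for no other set. The sharp constant grows linearly in $n$, with a slope determined by the first zero of the Airy function. For the $p-$Laplacian and the Cheeger constant, we prove that regular simplices are asymptotically optimal and we compute the limit constant.
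\end{abstract}

\maketitle
\begin{center}
\begin{minipage}{10cm}
\small
\tableofcontents
\end{minipage}
\end{center}

\section{Introduction}

\subsection{Overview}
Given an open set $\Omega\subset\R^N$ and $1\le p<+\infty$, we set
\[
\lambda_p(\Omega)=\inf_{u\in C^\infty_0(\Omega)\setminus\{0\}}\frac{\displaystyle\int_\Omega|\nabla u|^p\,dx}{\displaystyle\int_\Omega|u|^p\,dx}.
\]
Thus $\lambda(\Omega):=\lambda_2(\Omega)$ is the {\it principal frequency} of $\Omega$, while $\lambda_1(\Omega)$ is its {\it Cheeger constant}. If $\Omega$ is convex and $R_\Omega$ is its {\it inradius}, then
\begin{equation}
\label{HP}
\frac{\pi^2}{4}\le R_\Omega^2\,\lambda(\Omega)\le \lambda(B_1),
\end{equation}
where $B_1$ is the unit ball of $\R^N$. The upper bound comes from domain monotonicity, and $\lambda(B_1)\sim N^2/4$ for large $N$. The lower bound is the {\it Hersch-Protter inequality} \cite{He,Pr}. Its extension to $\lambda_p$ can be found in \cite{Br} and \cite{Ka}.

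The proof given by Brasco in \cite{Br}, which follows Hersch's scheme, first replaces $\Omega$ with a polyhedron circumscribed to a largest inscribed ball. At most $N+1$ faces are needed for this, see \cite[Remark 2.3]{Br}. The polyhedron is then cut into pyramids, one for each face, and these are estimated one at a time. The number of faces leaves no trace in the outcome: the constant $\pi^2/4$ is that of a slab, which has only two. This suggests the following question.
\begin{center}
{\it How large can $R_\Omega^2\,\lambda(\Omega)$ be made with $n$ faces, if the dimension is free?}
\end{center}
A polyhedron with $n$ faces is a cylinder over a set of dimension at most $n$, so \eqref{HP} gives a bound of order $n^2$. The standard refinements do not improve on this. Indeed, if $P(\Omega)$ denotes the perimeter, an $N-$dimensional simplex satisfies $P(\Omega)/|\Omega|=N/R_\Omega$. Hence the P\'olya-type estimate of \cite{Br2} and the Freitas-Krej\v{c}i\v{r}\'ik estimate of \cite{FK}, namely
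\[
\lambda(\Omega)\le\frac{\pi^2}{4}\left(\frac{P(\Omega)}{|\Omega|}\right)^2\qquad\mbox{ and }\qquad \lambda(\Omega)\le\frac{\lambda(B_1)}{N\,R_\Omega}\,\frac{P(\Omega)}{|\Omega|},
\]
are both of order $N^2/R_\Omega^2$ on simplices.

\begin{remark}[The planar case]
Solynin proved that the regular polygon maximizes $R_\Omega^2\,\lambda(\Omega)$ among planar polygons with a given number of sides, see \cite{So} and \cite{SZ}. His tool is dissymmetrization, a two-dimensional technique. For triangles, a computer-assisted proof was later given by Siudeja \cite{Si}. These results cover the case $n=3$ of our question.
\end{remark}

\begin{remark}[Special classes in higher dimension]
For centrally symmetric convex sets, Schmuckenschl\"ager \cite{Sc} proved that $\lambda(K\cap K')\le\lambda(K)+\lambda(K')$. We refer to \cite{FP} for recent refinements and for a discussion of the non-symmetric case. By intersecting slabs, one gets $R_\Omega^2\,\lambda(\Omega)\le \pi^2\,n/8$ for symmetric polyhedra with $n$ faces, with equality for cubes.

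For a simplex with faces $F_1,\dots,F_n$, the tight frame estimate of Laugesen and Siudeja \cite[Theorem 3.1]{LS} can be written as
\begin{equation}
\label{LS}
R_\Omega^2\,\lambda(\Omega)\le \Lambda_n\left(n\sum_{i=1}^n\frac{|F_i|^2}{P(\Omega)^2}\right),
\end{equation}
where $\Lambda_n$ is the value of the left-hand side for the regular simplex. The last factor is larger than $1$, unless all the faces have the same area.
\end{remark}

\subsection{The results of this paper}
For $n\ge 2$, we call $\mathcal{P}_n$ the class of nonempty sets with finite inradius which are intersections of at most $n$ open half-spaces of some $\R^N$. The dimension $N$ is arbitrary and the sets may be unbounded. We denote by $S_n\subset\R^{n-1}$ the open regular simplex with $n$ faces and inradius $1$, and we set
\[
\Lambda_n=\lambda(S_n),\qquad\qquad \kappa=\frac{4}{27}\,z_1^3=1.8936\dots,
\]
where $-z_1=-2.3381\dots$ is the first zero of the Airy function. Our main result is the following

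\begin{theorem}
\label{teo:main}
Let $n\ge 2$ and let $\Omega\subset\R^N$ belong to $\mathcal{P}_n$. Then
\begin{equation}
\label{main}
\lambda(\Omega)\le\frac{\Lambda_n}{R_\Omega^2}.
\end{equation}
Equality holds if and only if $N\ge n-1$ and $\Omega=S_n\times\R^{N-n+1}$, up to a rigid motion and a dilation. Moreover,
\begin{equation}
\label{linear}
\kappa\,(n-1)\le\Lambda_n\le\kappa\,n.
\end{equation}
\end{theorem}

In particular, in every dimension {\it the regular simplex has the largest principal frequency among simplices of given inradius}. As far as we know, this is new already for tetrahedra. We also obtain a remainder term, which replaces the last factor in \eqref{LS} by one not exceeding $1$, see Corollary \ref{coro:simplex}. Notice that $\kappa>\pi^2/8$, so that the bound for symmetric polyhedra fails in general.

For $p\ne 2$, we solve the problem asymptotically.

\begin{theorem}
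\label{teo:p}
For every $1\le p<+\infty$, we have
\[
\lim_{n\to\infty}\ \sup_{\Omega\in\mathcal{P}_n}\frac{R_\Omega\,\lambda_p(\Omega)^\frac1p}{\sqrt n}=\lim_{n\to\infty}\frac{\lambda_p(S_n)^\frac1p}{\sqrt n}=\frac{2\,\sqrt\kappa}{p}.
\]
If $1\le p\le 2$, the supremum is at most $2\sqrt\kappa/p$ for every $n$.
\end{theorem}

\begin{remark}[About the proof]
We let the faces of $\Omega$ move parallel to themselves and average the Poincar\'e inequalities of all the resulting polyhedra. This is a variant of Lieb's argument in \cite{Li}, which is also behind \cite{Sc}. Together with the Brunn-Minkowski inequality for $\lambda$, it allows us to test $\lambda(\Omega)$ with functions on the orthant $(0,+\infty)^n$. We then use a homogeneous extension of the first eigenfunction $\phi$ of $S_n$. This produces an error, governed by the $L^2$ norm of $\langle x,\nabla\phi\rangle+(n-1)\,\phi/2$. The main difficulty is to bound this norm with a good enough constant for every $n$, since no formula for $\phi$ is known when $n\ge4$. We do so by comparing $\phi$ with a product of Airy functions.
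\end{remark}

\subsection{Plan of the paper}
Section \ref{sec:2} fixes the notation and proves the averaging inequality. As a first application, Section \ref{sec:3} gives \eqref{main} with $\kappa\,n$ in place of $\Lambda_n$. This is needed in Section \ref{sec:4}, where we study the eigenfunction of the regular simplex. Theorem \ref{teo:main} is proved in Section \ref{sec:5} and specialized to simplices in Section \ref{sec:6}. Section \ref{sec:7} contains the proof of Theorem \ref{teo:p} and an open problem. The facts we use on the Airy function are checked in Appendix \ref{app}.

\section{Preliminaries}
\label{sec:2}

\subsection{Notation and known facts}
We write $\R^n_+=(0,+\infty)^n$ and $\mathbf{1}=(1,\dots,1)$. Given vectors $\nu_1,\dots,\nu_n\in\R^N$, we set
\begin{equation}
\label{T}
T(b)=\{x\in\R^N\,:\,\langle x,\nu_i\rangle<b_i\ \mbox{ for } i=1,\dots,n\}\quad\mbox{ for } b\in\R^n,\qquad T=T(\mathbf 1).
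\end{equation}
The inradius of a set $\Omega\in\mathcal{P}_n$ is the value of a bounded linear program, thus it is attained. After a translation and a dilation, and repeating some half-space if necessary, we can always suppose that
\begin{equation}
\label{normal}
R_\Omega=1,\qquad \Omega=T(c)\supset T,\qquad\mbox{ with } |\nu_i|=1 \mbox{ and } c_i\ge 1\mbox{ for every } i.
\end{equation}
We will use the following results.
\begin{itemize}
\item[(F1)] For every open set $E$ and $1<p<+\infty$, we have $\lambda_p(E\times\R^k)=\lambda_p(E)$. See \cite[Lemma 2.4]{Br}, whose proof does not use the boundedness of $E$.
\vskip.1cm
\item[(F2)] For $1<p<+\infty$, $0<s<1$ and nonempty open convex sets $K_0,K_1\subset\R^N$,
\[
\lambda_p\big((1-s)\,K_0+s\,K_1\big)^{-\frac1p}\ge(1-s)\,\lambda_p(K_0)^{-\frac1p}+s\,\lambda_p(K_1)^{-\frac1p}.
\]
See \cite{BL} for $p=2$ and \cite{CCS} for general $p$. The passage from smooth bounded convex sets to general ones is by exhaustion from inside.
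\vskip.1cm
\item[(F3)] On an open bounded convex set, the positive first eigenfunction of the Laplacian is log-concave \cite{BL} and belongs to $W^{2,2}$ \cite[Theorem 3.2.1.2]{Gr}. It is also Lipschitz up to the boundary, by the usual barrier argument.
\vskip.1cm
\item[(F4)] The map $p\mapsto p\,\lambda_p(\Omega)^{1/p}$ is non-decreasing on $[1,+\infty)$, see \cite{Lin}. Indeed, for $p<q$ it is enough to test $\lambda_p$ with $|u|^{q/p}$ and use H\"older's inequality.
\end{itemize}

\subsection{An averaging lemma}
In the next statement the vectors $\nu_i$ may have any length.

\begin{lemma}
\label{lm:average}
Let $1<p<+\infty$ and let $T$ be as in \eqref{T}, with $\lambda_p(T)>0$. Then there exists $a\in[0,1]^n$ such that
\begin{equation}
\label{balance}
\sum_{i=1}^n a_i=1,\qquad \sum_{i=1}^n a_i\,\nu_i=0,
\end{equation}
and
\begin{equation}
\label{average}
\lambda_p(T)\int_{\R^n_+}\frac{|U|^p}{\langle a,b\rangle^p}\,db\le\int_{\R^n_+}\Big|\sum_{i=1}^n\partial_iU\,\nu_i\Big|^p\,db,\qquad\mbox{ for every } U\in W^{1,p}_0(\R^n_+).
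\end{equation}
\end{lemma}

\begin{proof}
By (F1), we can suppose that the vectors $\nu_i$ span $\R^N$. The linear map $Lx=(\langle x,\nu_1\rangle,\dots,\langle x,\nu_n\rangle)$ is then injective. On the open convex cone $\mathcal{D}=\{b\,:\,T(b)\ne\emptyset\}$, we consider
\[
f(b)=\lambda_p(T(b))^{-\frac1p}.
\]
This function is positive, and it is finite because $T(b)$ lies in a dilate of $T$. It is concave, by (F2) and the inclusion $(1-s)\,T(b)+s\,T(b')\subset T((1-s)\,b+s\,b')$. Thus there is $a\in\R^n$ with
\[
f(b)\le f(\mathbf 1)\,\big(1+\langle a,b-\mathbf 1\rangle\big),\qquad\mbox{ for every } b\in\mathcal{D}.
\]
Since $f$ is non-decreasing in each variable, we have $a_i\ge0$. Since $f(s\,\mathbf 1)=s\,f(\mathbf 1)$ for $s>0$ and $f(\mathbf 1+Lx)=f(\mathbf 1)$ for $x\in\R^N$, we get \eqref{balance}. Therefore
\begin{equation}
\label{support}
\lambda_p(T(b))\ge\frac{\lambda_p(T)}{\langle a,b\rangle^p},\qquad\mbox{ for every } b\in\mathcal{D}.
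\end{equation}
Now let $U\in C^\infty_0(\R^n_+)$ and $b\in\R^n$. The function $x\mapsto U(b-Lx)$ belongs to $C^\infty_0(T(b))$ if $b\in\mathcal{D}$, and vanishes identically otherwise. Moreover, $\langle a,b-Lx\rangle=\langle a,b\rangle$ by \eqref{balance}. Hence \eqref{support} gives
\[
\lambda_p(T)\int_{T(b)}\frac{|U(b-Lx)|^p}{\langle a,b-Lx\rangle^p}\,dx\le\int_{T(b)}\Big|\sum_{i=1}^n\partial_iU(b-Lx)\,\nu_i\Big|^p\,dx.
\]
We integrate in $b$ over the orthogonal complement of the range of $L$. The map $(b,x)\mapsto b-Lx$ is then a linear isomorphism onto $\R^n$, and we obtain \eqref{average}. The general case follows by density and Fatou's Lemma.
\end{proof}

\subsection{A one-dimensional profile}
For $t\ge0$, we define
\[
A(t)=c_0\,\mathrm{Ai}\left(\frac{2\,z_1}{3}\,t-z_1\right),\qquad\mbox{ with } c_0>0\mbox{ such that }\int_0^{+\infty}A^2\,dt=1.
\]
This function vanishes at $0$, is positive for $t>0$ and decays faster than exponentially, together with its derivative. We also set
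\[
g(t)=\frac{A'(t)}{A(t)}\qquad\mbox{ and }\qquad r(t)=\frac1t-g(t).
\]
We recall in Appendix \ref{app} that
\begin{equation}
\label{moments}
\int_0^{+\infty}t\,A^2\,dt=1,\qquad\int_0^{+\infty}|A'|^2\,dt=\kappa,
\end{equation}
and that for $t>0$
\begin{equation}
\label{riccati}
g'(t)+g(t)^2=\kappa\,(2\,t-3),\qquad 0\le r'(t)\le\kappa.
\end{equation}
The only numerical information we need is $\kappa>15/8$, which follows from $z_1>7/3$.

\section{A first estimate, by means of the Airy function}
\label{sec:3}

A product test function already gives the right growth in $n$.

\begin{proposition}
\label{prop:rough}
For every $\Omega\in\mathcal{P}_n$ we have $R_\Omega^2\,\lambda(\Omega)\le\kappa\,n$. In particular, $\Lambda_n\le\kappa\,n$.
\end{proposition}

\begin{proof}
We assume \eqref{normal}, so that $0<\lambda(\Omega)\le\lambda(T)$. We use \eqref{average} with $p=2$ and $U(b)=A(b_1)\cdots A(b_n)$. By \eqref{moments}, the probability measure $U^2\,db$ has barycenter $\mathbf 1$. By Jensen's inequality, the left-hand side of \eqref{average} is then at least $\lambda(T)$. Since $\int_0^{+\infty}A\,A'\,dt=0$, we have $\int\partial_iU\,\partial_jU\,db=\kappa\,\delta_{ij}$. Thus the right-hand side equals $\kappa\,n$.
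\end{proof}

\begin{remark}
The profile $A$ minimizes the Dirichlet integral on the half-line, among functions vanishing at the origin whose square has unit mass and unit barycenter. For this reason, the constant $\sqrt\kappa=1.376\dots$ is familiar in quantum mechanics, see for example \cite{KRSW}. The idea of attaching a suitably centered one-dimensional factor to each half-space also appears in Mulgund's work \cite{Mu} on Gaussian maxima, where it is combined with a Gaussian correlation inequality.
\end{remark}

\section{The first eigenfunction of the regular simplex}
\label{sec:4}

In this section $n\ge3$ and $N=n-1$. We write
\[
S_n=\{x\in\R^N\,:\,d_i(x)>0\ \mbox{ for } i=1,\dots,n\},\qquad\mbox{ where } d_i(x)=1+\langle x,\omega_i\rangle.
\]
The inner unit normals $\omega_i$ satisfy
\begin{equation}
\label{frame}
\sum_{i=1}^n\omega_i=0\qquad\mbox{ and }\qquad\frac Nn\sum_{i=1}^n\omega_i\otimes\omega_i=\mathrm{Id}.
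\end{equation}
Consequently, for every $x\in\R^N$ and $s\in\R^n$,
\begin{equation}
\label{frame2}
\sum_{i=1}^nd_i(x)=n,\qquad |x|^2=\frac Nn\sum_{i=1}^n(d_i(x)-1)^2,\qquad\Big|\frac Nn\sum_{i=1}^ns_i\,\omega_i\Big|^2\le\frac Nn\sum_{i=1}^ns_i^2.
\end{equation}
Let $\phi$ be the positive first eigenfunction of $S_n$, with unit $L^2$ norm. It is invariant under the symmetries of $S_n$. By (F3), $\nabla\phi$ and the ratios $\phi/d_i$ are bounded.

We will repeatedly use the following fact. If a vector field is $C^1$ in $S_n$, tends to $0$ at the boundary and has bounded divergence, then its divergence has zero integral. This is seen by applying the Divergence Theorem on $s\,S_n$ and letting $s\nearrow1$.

We first show that $\nabla\phi/\phi$ is close to the explicit field
\[
V=\frac Nn\sum_{i=1}^ng(d_i)\,\omega_i.
\]

\begin{lemma}
\label{lm:field}
We have $\Lambda_n\ge\kappa\,N$. Moreover, the field $Y=\nabla\phi-\phi\,V$ satisfies
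\begin{equation}
\label{weighted}
\int_{S_n}|x|^2\,|Y|^2\,dx\le\kappa\int_{S_n}|x|^2\,\phi^2\,dx-2\int_{S_n}\phi\,\langle x,Y\rangle\,dx.
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{frame2} and \eqref{riccati}, we get
\begin{equation}
\label{super}
\dive V+|V|^2\le\frac Nn\sum_{i=1}^n\big(g'(d_i)+g(d_i)^2\big)=\frac Nn\,\kappa\sum_{i=1}^n(2\,d_i-3)=-\kappa\,N.
\end{equation}
The equation $-\Delta\phi=\Lambda_n\,\phi$ then gives
\[
|Y|^2=\dive(\phi\,Y)+\big(\Lambda_n+\dive V+|V|^2\big)\,\phi^2\le\dive(\phi\,Y)+(\Lambda_n-\kappa\,N)\,\phi^2.
\]
Both $\phi\,V$ and $\phi^2\,DV$ are bounded, thus so are $Y$ and $\dive(\phi\,Y)$. Integration over $S_n$ yields $\Lambda_n\ge\kappa\,N$. To obtain \eqref{weighted}, we multiply by $|x|^2$ before integrating, and we use that $\Lambda_n-\kappa\,N\le\kappa$ by Proposition \ref{prop:rough}.
\end{proof}

Next, we look at how the mass of $\phi^2$ is distributed according to the distance from one face. We set
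\[
\rho(t)=\int_{S_n\cap\{d_1=t\}}\phi^2\,d\mathcal{H}^{N-1},\qquad t>0.
\]
This is a probability density which vanishes for $t\ge n$. Its barycenter is $1$, by symmetry and the first identity in \eqref{frame2}.

\begin{lemma}
\label{lm:marginal}
We have
\[
\rho(t)\le\frac{2\,\Lambda_n}{n}\,t^2\quad\mbox{ for every } t>0,\qquad\mbox{ and }\qquad\int_0^{+\infty}(t-1)^2\,\rho(t)\,dt\le\frac13.
\]
\end{lemma}

\begin{proof}
We use the Cartesian coordinates $(x',t)$, where $t=d_1(x)$ and $x'$ is the projection of $x$ on $\omega_1^\perp\simeq\R^{N-1}$. The face $\{t=0\}$ is a convex subset of $\R^{N-1}$ having the origin in its interior. If $j$ is its Minkowski functional, then $S_n=\{(x',t)\,:\,t>0,\ j(x')+t/n<1\}$. We introduce the open bounded convex set
\[
K=\left\{(x',w)\in\R^{N-1}\times\R^3\,:\,j(x')+\frac{|w|}{n}<1\right\}.
\]
By simplicity, its positive first eigenfunction has the form $v(x',|w|)$. By the expression of the radial Laplacian in $\R^3$, the function $t\,v(x',t)$ is a positive solution of $-\Delta u=\lambda(K)\,u$ in $S_n$. It is Lipschitz and vanishes on $\partial S_n$. Thus, after multiplying $v$ by a constant, we have $\phi=t\,v$. Extending $v$ by zero, we get
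\[
\frac{\rho(t)}{t^2}=\int_{\R^{N-1}}v(x',|t|)^2\,dx'.
\]
By (F3) and Pr\'ekopa's Theorem on marginals (see \cite{BL}), the right-hand side is a log-concave function of $t\in\R$. Being even, it is maximal at $t=0$, where it equals the integral of $|\nabla\phi|^2$ over one face. Since $\phi\in W^{2,2}(S_n)$, we can use Rellich's identity
\[
\int_{\partial S_n}|\nabla\phi|^2\,\langle x,\nu_{S_n}\rangle\,d\mathcal{H}^{N-1}=2\,\Lambda_n.
\]
Here the outer normal satisfies $\langle x,\nu_{S_n}\rangle=1$, and the $n$ faces give the same contribution. This proves the first estimate.

For the second one, we compare $\rho$ with the probability density $\gamma(t)=\frac{27}{2}\,t^2\,e^{-3t}$ on $(0,+\infty)$, which has barycenter $1$ and variance $1/3$. The ratio $\rho/\gamma$ is log-concave, so that $\{\rho>\gamma\}$ is a nonempty bounded interval. If $\tau_1,\tau_2$ are its endpoints, then
\[
\int_0^{+\infty}(t-1)^2\,(\rho-\gamma)\,dt=\int_0^{+\infty}(t-\tau_1)\,(t-\tau_2)\,(\rho-\gamma)\,dt\le0,
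\]
where the equality holds because $\rho-\gamma$ is orthogonal to affine functions.
\end{proof}

The next estimate is the key to Theorem \ref{teo:main}. The factor $2$ on its right-hand side is exactly what the proof can afford.

\begin{proposition}
\label{prop:dilation}
Let $\psi=\langle x,\nabla\phi\rangle+\dfrac N2\,\phi$. Then
\[
\int_{S_n}\psi\,\phi\,dx=0\qquad\mbox{ and }\qquad\int_{S_n}\psi^2\,dx+\frac14<2\,\Lambda_n.
\]
\end{proposition}

\begin{proof}
The orthogonality follows from $2\,\psi\,\phi=\dive(\phi^2\,x)$. We set $s=\int_{S_n}\phi\,\langle x,Y\rangle\,dx$. Since $\psi=\langle x,V\rangle\,\phi+\langle x,Y\rangle+N\,\phi/2$, the orthogonality gives
\[
\int_{S_n}\psi^2\,dx=\int_{S_n}\psi\,\phi\,\langle x,V\rangle\,dx+\int_{S_n}\psi\,\big(\langle x,Y\rangle-s\,\phi\big)\,dx=:\mathcal{I}_1+\mathcal{I}_2.
\]
{\it Estimate of $\mathcal{I}_1$.} We have $\langle x,V\rangle=\frac Nn\sum_i(d_i-1)\,g(d_i)$ and $\langle x,\nabla d_i\rangle=d_i-1$. We integrate by parts and use the symmetry of $\phi$. This gives
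\[
\mathcal{I}_1=-\frac12\int_{S_n}\phi^2\,\big\langle x,\nabla\langle x,V\rangle\big\rangle\,dx=\frac N2\int_0^{+\infty}G\,\rho\,dt,
\]
where $G(t)=-(t-1)\,\big((t-1)\,g(t)\big)'$. By writing $g=1/t-r$ and using \eqref{riccati}, we find
\[
G(t)=\frac{1-t}{t^2}+(t-1)\,r(t)+(t-1)^2\,r'(t)\le\frac{1-t}{t^2}+(t-1)\,r(1)+2\,\kappa\,(t-1)^2.
\]
The term $(t-1)\,r(1)$ has zero integral against $\rho$. Lemma \ref{lm:marginal} and the bound $\kappa\,N\le\Lambda_n$ then yield
\[
\mathcal{I}_1\le\frac N2\left(\frac{2\,\Lambda_n}{n}\int_0^1(1-t)\,dt+\frac{2\,\kappa}{3}\right)\le\frac{\Lambda_n}{2}+\frac{\kappa\,N}{3}\le\frac56\,\Lambda_n.
\]
{\it Estimate of $\mathcal{I}_2$.} By \eqref{frame2} and Lemma \ref{lm:marginal}, we have $\int_{S_n}|x|^2\,\phi^2\,dx\le N/3$. Thus \eqref{weighted} implies
\[
\int_{S_n}\big(\langle x,Y\rangle-s\,\phi\big)^2\,dx=\int_{S_n}\langle x,Y\rangle^2\,dx-s^2\le\frac{\kappa\,N}{3}-2\,s-s^2\le\frac{\Lambda_n}{3}+1.
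\]
Since $\Lambda_n\ge2\,\kappa>15/4$, the last quantity is at most $3\,\Lambda_n/5$. By Young's inequality,
\[
\mathcal{I}_2\le\frac3{10}\int_{S_n}\psi^2\,dx+\frac56\cdot\frac35\,\Lambda_n.
\]
{\it Conclusion.} The two estimates give $\frac7{10}\int_{S_n}\psi^2\,dx\le\frac43\,\Lambda_n$. By using $\Lambda_n>15/4$ once more, we obtain
\[
\int_{S_n}\psi^2\,dx+\frac14\le\left(\frac{40}{21}+\frac1{15}\right)\Lambda_n=\frac{69}{35}\,\Lambda_n<2\,\Lambda_n.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{teo:main}}
\label{sec:5}

We begin with polyhedra circumscribed to the unit ball, for which we get a more precise statement.

\begin{proposition}
\label{prop:circum}
Let $n\ge3$ and let $T$ be as in \eqref{T}, with $|\nu_i|=1$ and $\lambda(T)>0$. Let $a$ be given by Lemma \ref{lm:average} with $p=2$, and set
\[
m=\frac1{\sqrt n}\sum_{i=1}^n\sqrt{a_i}\in(0,1].
\]
Then
\[
\lambda(T)\le\Lambda_n\,\Big(1-(1-m^2)^2\Big).
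\]
\end{proposition}

\begin{proof}
{\it Step 1: the test function.} Every $b\in\R^n_+$ can be written in exactly one way as
\[
b_i=t+\langle X,\omega_i\rangle,\qquad\mbox{ with }\ t=\frac1n\sum_{i=1}^nb_i>0\ \mbox{ and }\ x=\frac Xt\in S_n.
\]
In these variables $db=C_n\,t^{n-1}\,dt\,dx$, for a constant $C_n>0$. We define
\begin{equation}
\label{U}
U(b)=\chi(\log t)\,t^{-\frac{n-2}{2}}\,\phi(x),
\end{equation}
where $\chi\in C^\infty_0(\R)$ is such that
\[
C_n\int_\R\chi^2=1\qquad\mbox{ and }\qquad\int_{S_n}\psi^2\,dx+\frac14+C_n\int_\R|\chi'|^2\le2\,\Lambda_n.
\]
Such a function exists by Proposition \ref{prop:dilation}, since $\int|\chi'|^2/\int\chi^2$ can be made arbitrarily small. The function $U$ is Lipschitz, has bounded support and vanishes on $\partial\R^n_+$. Hence it belongs to $W^{1,2}_0(\R^n_+)$. It is also smooth in $\R^n_+$ and symmetric in $b_1,\dots,b_n$.

Differentiation in $X$ at fixed $t$, and in $t$ at fixed $X$, gives
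\[
\sum_{i=1}^n\partial_iU\,\omega_i=t^{-\frac n2}\,\chi\,\nabla\phi,\qquad\sum_{i=1}^n\partial_iU=t^{-\frac n2}\left[\Big(\chi'+\frac\chi2\Big)\,\phi-\chi\,\psi\right].
\]
We recall that $\psi$ is orthogonal to $\phi$ and observe that $\int_\R\chi\,\chi'=0$. It follows that
\begin{equation}
\label{three}
\int_{\R^n_+}\frac{U^2}{t^2}\,db=1,\qquad\int_{\R^n_+}\Big|\sum_{i=1}^n\partial_iU\,\omega_i\Big|^2db=\Lambda_n,\qquad\int_{\R^n_+}\Big(\sum_{i=1}^n\partial_iU\Big)^2db\le2\,\Lambda_n.
\end{equation}
By symmetry, there are $\alpha,\beta\in\R$ such that $\int\partial_iU\,\partial_jU\,db=\alpha\,\delta_{ij}+\beta$. Since $\sum_i\omega_i=0$, the last two relations in \eqref{three} read $n\,\alpha=\Lambda_n$ and $n\,\alpha+n^2\,\beta\le2\,\Lambda_n$. Therefore, for every $y\in\R^n$,
\begin{equation}
\label{energy}
\int_{\R^n_+}\Big|\sum_{i=1}^ny_i\,\partial_iU\,\nu_i\Big|^2db\le\Lambda_n\left(\frac1n\sum_{i=1}^ny_i^2+\Big|\frac1n\sum_{i=1}^ny_i\,\nu_i\Big|^2\right).
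\end{equation}
{\it Step 2: rescaling the variables.} We choose
\[
y_i=m\,\sqrt{n\,a_i},\qquad\theta_i=\frac{\sqrt{a_i}}{m\,\sqrt n},\qquad\mbox{ so that }\quad y_i\,\theta_i=a_i\quad\mbox{ and }\quad\sum_{i=1}^n\theta_i=1.
\]
We insert $U(y_1\,b_1,\dots,y_n\,b_n)$ in \eqref{average} and change variables. This gives
\begin{equation}
\label{rescaled}
\lambda(T)\int_{\R^n_+}\frac{U^2}{\langle\theta,b\rangle^2}\,db\le\int_{\R^n_+}\Big|\sum_{i=1}^ny_i\,\partial_iU\,\nu_i\Big|^2db.
\end{equation}
If some $a_i$ vanishes, we first take $y_i=\varepsilon>0$ for that index, which does not affect the left-hand side, and then let $\varepsilon\searrow0$.

The mean of $\langle\theta,b\rangle$ over all the permutations of $b_1,\dots,b_n$ is $t$. By the symmetry of $U$ and Jensen's inequality, the integral on the left-hand side of \eqref{rescaled} is thus at least $\int U^2/t^2\,db=1$.

As for the right-hand side, we have $\sum_iy_i^2=n\,m^2$. Moreover, \eqref{balance} and the Cauchy-Schwarz inequality give
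\[
\begin{split}
\Big|\frac1n\sum_{i=1}^ny_i\,\nu_i\Big|=\Big|\sum_{i=1}^n\Big(\frac{y_i}{n}-m^2\,a_i\Big)\,\nu_i\Big|&\le m\sum_{i=1}^n\sqrt{a_i}\,\Big|\frac1{\sqrt n}-m\,\sqrt{a_i}\Big|\\
&\le m\left(\sum_{i=1}^n\Big(\frac1{\sqrt n}-m\,\sqrt{a_i}\Big)^2\right)^\frac12=m\,\sqrt{1-m^2}.
\end{split}
\]
From \eqref{rescaled} and \eqref{energy} we get $\lambda(T)\le\Lambda_n\,\big(m^2+m^2\,(1-m^2)\big)$, which is the claimed estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
The class $\mathcal{P}_2$ consists of slabs and $\Lambda_2=\pi^2/4\in[\kappa,2\,\kappa]$. We can thus suppose that $n\ge3$ and that \eqref{normal} holds.
\vskip.2cm\noindent
{\bf Part 1: the inequalities.} By monotonicity and Proposition \ref{prop:circum}, we have $\lambda(\Omega)\le\lambda(T)\le\Lambda_n$. The bounds \eqref{linear} are contained in Proposition \ref{prop:rough} and Lemma \ref{lm:field}.
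\vskip.2cm\noindent
{\bf Part 2: the equality cases.} By (F1), cylinders over $S_n$ give equality. Conversely, let $\lambda(\Omega)=\Lambda_n$. Then $\lambda(T)=\Lambda_n$ and $m=1$. This means that $a_i=1/n$ for every $i$, thus $\sum_i\nu_i=0$ and $\langle a,b\rangle=t$. By \eqref{three} and by \eqref{energy} with $y=\mathbf 1$, the function $U$ in \eqref{U} attains equality in \eqref{average}. It must then solve the Euler-Lagrange equation
\[
-\sum_{i,j=1}^n\langle\nu_i,\nu_j\rangle\,\partial_i\partial_jU=\frac{\Lambda_n}{t^2}\,U,\qquad\mbox{ in }\R^n_+.
\]
The same equation holds with $\omega_i$ in place of $\nu_i$, since its left-hand side then becomes $-\Delta_XU$. Hence
\begin{equation}
\label{M}
\sum_{i,j=1}^nM_{ij}\,\partial_i\partial_jU=0,\qquad\mbox{ where } M_{ij}=\langle\nu_i,\nu_j\rangle-\langle\omega_i,\omega_j\rangle.
\end{equation}
The matrix $M$ is symmetric, with zero diagonal and zero row sums. We claim that $M=0$.

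Let $i,j,k,l$ be distinct indices. Since $U$ is symmetric, \eqref{M} still holds if the indices of $M$ are permuted. We add the equations corresponding to the identity and to $(i\,j)(k\,l)$, and subtract those corresponding to $(i\,j)$ and $(k\,l)$. We get
\[
(M_{ik}-M_{jk}-M_{il}+M_{jl})\,(\partial_i-\partial_j)(\partial_k-\partial_l)U=0.
\]
Suppose that the first factor is not zero, and take $b$ with $U(b)\ne0$. The function
\[
(\sigma,\tau)\mapsto U\big(b+\sigma\,(\mathbf{e}_i-\mathbf{e}_j)+\tau\,(\mathbf{e}_k-\mathbf{e}_l)\big)
\]
is continuous on the rectangle $[-b_i,b_j]\times[-b_k,b_l]$, vanishes on its boundary and has zero mixed derivative inside. Thus it vanishes identically, a contradiction.

This shows that $M_{ik}-M_{jk}$ is independent of $k\notin\{i,j\}$, a fact which is trivial for $n=3$. The sum of these differences over $k\notin\{i,j\}$ is $-M_{ij}+M_{ji}=0$, so all of them vanish. The off-diagonal entries in each column of $M$ are then equal. As their sum is zero, the claim follows.

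The vectors $\nu_i$ and $-\omega_i$ have the same Gram matrix. Hence $N\ge n-1$ and $T$ is congruent to $S_n\times\R^{N-n+1}$. Finally, $\Omega=T(c)$ is a translate of $\big(\frac1n\sum_ic_i\big)\,T$. Since $R_\Omega=1$ and $c_i\ge1$, we must have $c=\mathbf 1$, that is $\Omega=T$.
\end{proof}

\section{A further estimate for simplices}
\label{sec:6}

For a simplex the weights $a_i$ have a geometric meaning, and the inradius can be traded for the isoperimetric ratio. We obtain the sharp counterpart, among simplices, of the lower bound in \cite[Corollary 5.1]{Br}. For $N=2$ and without the remainder term, this is the two-sided estimate for triangles in \cite[Theorem 1.1]{Si}.

\begin{corollary}
\label{coro:simplex}
Let $N\ge2$ and let $\Omega\subset\R^N$ be an open simplex, with faces $F_1,\dots,F_{N+1}$. We set
\[
\delta(\Omega)=\frac{1}{(N+1)\,P(\Omega)}\sum_{i<j}\Big(\sqrt{|F_i|}-\sqrt{|F_j|}\Big)^2.
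\]
Then
\[
\frac{\pi^2}{4\,N^2}\le\lambda(\Omega)\left(\frac{|\Omega|}{P(\Omega)}\right)^2\le\frac{\Lambda_{N+1}}{N^2}\,\Big(1-\delta(\Omega)^2\Big).
\]
The value $\Lambda_{N+1}/N^2$ is attained only by regular simplices, and the lower bound cannot be improved.
\end{corollary}

\begin{proof}
The middle term equals $R_\Omega^2\,\lambda(\Omega)/N^2$, so the lower bound is \eqref{HP}. Under the normalization \eqref{normal} we have $\Omega=T$. Up to a factor, the only linear relation among the normals is $\sum_i|F_i|\,\nu_i=0$. Thus $a_i=|F_i|/P(\Omega)$ and $1-m^2=\delta(\Omega)$. The assertions on the upper bound now follow from Proposition \ref{prop:circum} and Theorem \ref{teo:main}.

To see that the lower bound is optimal, we use collapsing pyramids as in \cite{Br}. We take the apex $(0,\dots,0,h)$ and, as a base, a fixed open simplex $F\subset\R^{N-1}$ containing the origin. This pyramid has inradius at most $h/2$ and contains $\varepsilon\,F\times(0,(1-\varepsilon)\,h)$, for every $0<\varepsilon<1$. Hence
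\[
R_\Omega^2\,\lambda(\Omega)\le\frac{h^2\,\lambda(F)}{4\,\varepsilon^2}+\frac{\pi^2}{4\,(1-\varepsilon)^2}.
\]
We conclude by letting first $h$ and then $\varepsilon$ go to $0$.
\end{proof}

\section{The case $p\ne2$}
\label{sec:7}

\begin{proof}[Proof of Theorem \ref{teo:p}]
Since $S_n\in\mathcal{P}_n$, it is enough to estimate $\lambda_p(S_n)$ from below and the supremum from above.
\vskip.2cm\noindent
{\bf Part 1: lower bound.} By (F4), we only need to treat $p=1$. We use the notation of Section \ref{sec:4}. For $0<\varepsilon<1/2$, we set
\[
W=\frac Nn\sum_{i=1}^ng(d_i+\varepsilon)\,\omega_i,\qquad\ell=\sqrt{(1-2\,\varepsilon)\,\kappa\,N},\qquad Z=\frac{2\,\ell\,W}{\ell^2+|W|^2}.
\]
As in \eqref{super}, we have $-\dive W\ge\ell^2+|W|^2$. By \eqref{riccati} and \eqref{frame}, the symmetric matrix $-DW$ has its eigenvalues between $0$ and $C_\varepsilon=\varepsilon^{-2}+\kappa$. Thus $|Z|\le1$ and
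\[
-\dive Z=-\frac{2\,\ell\,\dive W}{\ell^2+|W|^2}+\frac{4\,\ell\,\langle DW\,W,W\rangle}{(\ell^2+|W|^2)^2}\ge2\,\ell-\frac{C_\varepsilon}{\ell}.
\]
We multiply by $|u|$, with $u\in C^\infty_0(S_n)$, and integrate by parts. This gives $\lambda_1(S_n)\ge2\,\ell-C_\varepsilon/\ell$. By letting $n\to\infty$ and then $\varepsilon\searrow0$, we get $\liminf_{n}\lambda_1(S_n)/\sqrt n\ge2\,\sqrt\kappa$.
\vskip.2cm\noindent
{\bf Part 2: upper bound for $1\le p\le2$.} By (F4) and Proposition \ref{prop:rough}, for every $\Omega\in\mathcal{P}_n$
\[
p\,R_\Omega\,\lambda_p(\Omega)^\frac1p\le2\,R_\Omega\,\sqrt{\lambda(\Omega)}\le2\,\sqrt{\kappa\,n}.
\]
\vskip.2cm\noindent
{\bf Part 3: upper bound for $p>2$.} We fix $0<\varepsilon<1$ and take $\Omega\in\mathcal{P}_n$ as in \eqref{normal}. All the estimates below are uniform with respect to $\Omega$.

We first remove the few directions along which the normals may concentrate. Let $E$ be the span of the eigenvectors of $\sum_i\nu_i\otimes\nu_i$ whose eigenvalue exceeds $n^{3/4}$. This matrix has trace $n$, thus $k=\dim E\le n^{1/4}$. The projections $w_i$ of $\nu_i$ on $E^\perp$ satisfy
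\begin{equation}
\label{spread}
|w_i|\le1\qquad\mbox{ and }\qquad\sum_{i,j=1}^n\langle w_i,w_j\rangle^2=\operatorname{tr}\Big[\Big(\sum_{i=1}^nw_i\otimes w_i\Big)^2\Big]\le n^\frac74.
\end{equation}
Let $B$ be the unit ball of $E$ and let $T'=\{x\in E^\perp\,:\,\langle x,w_i\rangle<1\mbox{ for every } i\}$. Then $\Omega$ contains $\varepsilon\,B\times(1-\varepsilon)\,T'$. The function $1-|x|$ has mean $1/(k+1)$ on $B$, so that $\lambda_p(B)^{1/p}\le k+1$. By using product test functions and Minkowski's inequality, we get
\begin{equation}
\label{split}
\lambda_p(\Omega)^\frac1p\le\frac{n^\frac14+1}{\varepsilon}+\frac{\lambda_p(T')^\frac1p}{1-\varepsilon}.
\end{equation}
If $E$ or $E^\perp$ is trivial, the corresponding term is absent. We are left with estimating $\lambda_p(T')$, which we can suppose to be positive.

We choose a positive function $v\in W^{1,p}_0((0,+\infty))$ such that
\[
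\int_0^{+\infty}v^p\,dt=\int_0^{+\infty}t\,v^p\,dt=1,\qquad\left(\int_0^{+\infty}v^{p-2}\,|v'|^2\,dt\right)^\frac12\le\frac{2\,\sqrt\kappa}{p}+\varepsilon.
\]
To construct it, consider $v_\eta=\min\{A^{2/p},\,\eta^{2/p-1}A\}\in W^{1,p}_0((0,+\infty))$. We have $v_\eta^{p/2}\le A$ and $|(v_\eta^{p/2})'|\le p\,|A'|/2$. By \eqref{moments} and dominated convergence, the three integrals above tend to $1$, $1$ and $4\,\kappa/p^2$ as $\eta\searrow0$. It is then enough to rescale $v_\eta$, for $\eta$ small.

We set $U(b)=v(b_1)\cdots v(b_n)$. We denote by $\mathbb{E}$ and $\|\cdot\|_q$ the mean and the $L^q$ norm for the probability measure $U^p\,db$. The random variables $\xi_i=v'(b_i)/v(b_i)$ are independent, identically distributed and centered. They belong to $L^p$, and $\|\xi_i\|_2\le2\sqrt\kappa/p+\varepsilon$. Lemma \ref{lm:average} and Jensen's inequality give
\begin{equation}
\label{random}
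\lambda_p(T')^\frac1p\le\Big\|\sum_{i=1}^n\xi_i\,w_i\Big\|_p.
\end{equation}
We recall that for $q\ge2$ and independent, identically distributed, centered variables $\zeta_i$,
\begin{equation}
\label{MZ}
\Big\|\sum_{i=1}^n\zeta_i\,w_i\Big\|_q\le C_q\,\sqrt n\,\|\zeta_1\|_q,
\end{equation}
with $C_q$ depending only on $q$. This follows from the Marcinkiewicz-Zygmund inequality for each coordinate and Minkowski's inequality in $L^{q/2}$.

By truncating and centering, we write $\xi_i=\xi_i'+\xi_i''$. Here $\xi_i'$ is a bounded centered function of $\xi_i$, the function being independent of $i$ and $n$, and $\|\xi_i''\|_p\le\varepsilon$. Let $Q=|\sum_i\xi_i'\,w_i|^2/n$. By independence and \eqref{spread},
\[
\mathbb{E}\,Q\le\left(\frac{2\,\sqrt\kappa}{p}+2\,\varepsilon\right)^2,\qquad\|Q-\mathbb{E}\,Q\|_2^2\le\frac{2\,\|\xi_1'\|_\infty^4}{n^2}\sum_{i,j=1}^n\langle w_i,w_j\rangle^2\le\frac{2\,\|\xi_1'\|_\infty^4}{n^{1/4}}.
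\]
By \eqref{MZ} with $q=2\,p$, the norm $\|Q\|_p$ is bounded independently of $n$. Interpolation then shows that $\|Q-\mathbb{E}\,Q\|_{p/2}\to0$ as $n\to\infty$. We use this in \eqref{random}, and we apply \eqref{MZ} to the variables $\xi_i''$. We obtain
\[
\frac{\lambda_p(T')^\frac1p}{\sqrt n}\le\|Q\|_{p/2}^\frac12+C_p\,\varepsilon\le\frac{2\,\sqrt\kappa}{p}+(2+C_p)\,\varepsilon+o(1).
\]
It remains to insert this in \eqref{split}, let $n\to\infty$ and then $\varepsilon\searrow0$.
\end{proof}

Sections \ref{sec:4} and \ref{sec:5} rely on the quadratic nature of the Dirichlet integral, and we do not know how to identify the maximizers at fixed $n$ when $p\ne2$. Theorems \ref{teo:main} and \ref{teo:p} make the following question a natural one.

\begin{open}
Let $1\le p<+\infty$, with $p\ne2$, and let $n\ge4$. Is it true that
\[
\lambda_p(\Omega)\le\frac{\lambda_p(S_n)}{R_\Omega^p},\qquad\mbox{ for every }\Omega\in\mathcal{P}_n\,?
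\]
\end{open}

\appendix

\section{The Airy profile}
\label{app}

\begin{lemma}
The functions $A$, $g$ and $r$ satisfy \eqref{moments} and \eqref{riccati}.
\end{lemma}

\begin{proof}
Let $\sigma=2\,z_1/3$, so that $\sigma^3=2\,\kappa$ and $\sigma^2\,z_1=3\,\kappa$. The equation $\mathrm{Ai}''(s)=s\,\mathrm{Ai}(s)$ becomes
\begin{equation}
\label{airy}
A''=\kappa\,(2\,t-3)\,A,
\end{equation}
which is equivalent to the first relation in \eqref{riccati}. We set $\mu=\int_0^{+\infty}t\,A^2\,dt$. We multiply \eqref{airy} first by $A$ and then by $2\,t\,A'$, and integrate by parts. This gives
\[
\int_0^{+\infty}|A'|^2\,dt=\kappa\,(3-2\,\mu)\qquad\mbox{ and }\qquad\int_0^{+\infty}|A'|^2\,dt=\kappa\,(4\,\mu-3).
\]
Hence $\mu=1$ and \eqref{moments} follows.

The Airy function is entire of order $3/2$, and its zeros $-z_1>-z_2>\dots$ are real and simple. Hadamard's factorization theorem then gives $-g'(t)=\sum_{k\ge1}(t+t_k)^{-2}$, where $t_k=(z_k-z_1)/\sigma$. Since $t_1=0$, we get
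\[
r'(t)=\sum_{k\ge2}\frac1{(t+t_k)^2},
\]
which is positive and decreasing on $[0,+\infty)$. Finally, \eqref{airy} yields $A(t)=A'(0)\,\big(t-\kappa\,t^3/2+O(t^4)\big)$ near the origin. Thus $r(t)=\kappa\,t+O(t^2)$ and $r'(0)=\kappa$.
\end{proof}

\end{document}
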